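# The Price of Feedback Delay in Competing with Finite-State Wireless Schedulers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base-station serves $M$ of $K$ users per slot over adversarial channels and receives delayed bandit feedback. Against the best fixed set of users, a total delay $D$ is known to add $\tilde O(\sqrt D)$ to the regret. We determine its cost against a class of closed-loop schedulers that have $S$ states and suffer the same delays. For $D\ge T$ and $S$ above an absolute constant, the minimax regret over $T$ slots is $\Theta(M\min\{T,D\ln S/\ln T\})$. If every delay is at most $d$, the regret changes from sublinear to linear when $(d+1)\ln S$ is of order $\ln T$. Somewhat below this threshold, and for $S$ at least polylogarithmic in $T$, it is $\Theta(MT\sqrt{(d+1)\ln S}/\ln T)$.**

***Index Terms*—wireless scheduling, delayed feedback, finite-state policies, minimax regret**

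## I. Introduction

Good wireless schedulers react to feedback. On positively correlated two-state channels, for example, it is optimal to stay with a user until a transmission fails and then move on [2]. Such a rule can beat every fixed choice of users by a constant per slot. A guarantee for arbitrary channels is therefore much more informative if it is stated against closed-loop rules.

In this paper, we study that benchmark in the model of Huang and Huang [1]. A base-station serves $M$ of $K$ users, the channels vary arbitrarily, and only the served users report, after arbitrary delays. We compare the base-station with a given class of $S$-state schedulers. Each is evaluated on the feedback it would itself have received, under the same delays.

Against fixed sets, the regret bound $O(\sqrt{MK}(\sqrt T+\sqrt{D\log D}))$ of [1] tolerates an average delay that is almost linear in $T$. We show that against finite-state schedulers the tolerable average delay is only logarithmic. For $D\ge T$, the minimax regret is
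$$\Theta\big(M\min\{T,\ D\ln S/\ln T\}\big).$$
For delays bounded by $d$, we locate the threshold of learnability and show that below it the cost grows as $\sqrt d$. The reason for these effects is that feedback in transit acts as memory. A small scheduler can keep a long secret in its pending reports, and can run many independent processes through them. Theorem 9 states the results precisely.

Delayed adversarial bandits and semi-bandits with fixed comparators are treated in [1], [3] and [4]; see [5] for a recent reduction in the convex case. The closest work is by Feige, Koren and Tennenholtz [6], who introduced bandit regret against stateful policies, with $M=1$ and no delay. For $k$ policies they proved an upper bound of $O(\sqrt{kS}\,T\ln\ln T/\ln^{1/4}T)$ and a lower bound of $\Omega(T/\ln^{3/2}T)$. If pending reports are counted as state, their upper bound is sublinear only for $d=O(\ln\ln T)$, and their lower bound does not involve delay. We therefore prove from scratch the delay-free estimates that we need.

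We borrow three ideas from [6]: guessing a policy's state, spreading variance over time scales, and encoding hidden transitions in rewards. Our lower bounds also draw on the multiscale random walk of [7], Petermichl's dyadic shift [8], garbled circuits [9], and error spreading in cellular automata [10].

## II. Notation

We write $[K]=\{1,\dots,K\}$, $x_+=\max\{x,0\}$ and $n=\ln T$. The symbol $\operatorname{avg}$ denotes a uniform average. The letters $c,C$ denote positive absolute constants that may change from line to line, and constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Throughout, $T$ is known and exceeds a sufficiently large absolute constant.

## III. Problem Setting

The environment fixes rates $r_{t,i}\in[0,1]$ and integer delays $d_t\ge0$ in advance. In slot $t$, the base-station serves a set $I_t\subseteq[K]$ of size $M$ and earns $\sum_{i\in I_t}r_{t,i}$. The time-stamped report $(r_{t,i})_{i\in I_t}$ arrives at the end of slot $t+d_t$.

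The *backlog* is $\mathfrak d_t=|\{s<t:s+d_s\ge t\}|$. It satisfies $\mathfrak d_t\le\max_sd_s$ and $\sum_t\mathfrak d_t\le\sum_td_t$.

**Definition 1** (Finite-State Scheduler). *An $S$-state scheduler, $S\ge2$, consists of an initial state in $[S]$, a map from states to sets of $M$ users, and a transition map. The transition map computes the next state from the current state and the reports arriving at the end of the current slot.*

**Definition 2** (Regret). *Let $U_T(\pi)$ be the amount that $\pi$ earns when run alone from slot 1, on the same rates and delays. The regret against a known class $\Pi$ is*
$$\mathfrak R_T=\max_{\pi\in\Pi}U_T(\pi)-\mathbb E\sum_{t=1}^T\sum_{i\in I_t}r_{t,i}.$$

Take the worst class of at most $S$ schedulers with $S$ states, then the best algorithm, then the worst environment. We denote the resulting minimax regret by $\mathfrak R^{\rm tot}(D)$ under the constraint $\sum_td_t\le D$, and by $\mathfrak R^{\max}(d)$ under the constraint $\max_td_t\le d$.

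All proofs are given in the appendix.

## IV. Preliminaries

### A. Restarting a Scheduler

To *restart* in slot $t$, choose a scheduler in $\Pi$ and a state uniformly at random, and simulate that scheduler. Whenever a report sent before $t$ arrives, guess the next state uniformly instead of applying the transition map. All guesses are drawn at the restart.

We call the resulting run a *thread*. It does not depend on the actions taken before $t$. Fix a best scheduler $\pi^*$. A thread is *correct* if, followed until $T$, it reproduces the run of $\pi^*$ from slot $t$ on.

**Lemma 1.** *A restart in slot $t$ is correct with probability at least $e^{-\Lambda_t}$, where $\Lambda_t=\ln|\Pi|+(1+\mathfrak d_t)\ln S$.*

### B. Blocks and Scores

Set
$$J=\lceil n^4\rceil,\quad H=J^2,\quad \eta=n^{-2},\quad \kappa_a=\frac1{a+J}\ \ (a\in[H]),\quad \kappa_{H+1}=0.$$
Then $m:=\sum_a\kappa_a=\Theta(\ln n)$.

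A level-0 block consists of $\lceil\sqrt T\rceil$ consecutive slots. A level-$(k+1)$ block consists of $J^2$ *epochs*, each epoch of $J^2$ *segments*, and each segment of $J^3$ level-$k$ blocks, called *cells*. A cell is *interior* if its segment contains at least $H$ cells on each side of it.

The *score* of a slot is its reward divided by $M$ if its report arrives within the same level-0 block, and zero otherwise. The score of a block is the average over its slots, so it is known when the block ends.

## V. The `Mirror-Test-Scheduling` Algorithm

At each level we build two procedures, neither of which uses information from earlier blocks.

- $\mathsf{Play}_k$ tries to earn a high score. Its expected score on a level-$k$ block $u$ is $\theta_k(u)$.
- $\mathsf{Draw}_k$ tries to end the block on a correct thread. Its success probability is $q_k(u)$.

Let $r(u)$ be the score of $\pi^*$ on $u$. Both procedures at the next level use the following test, which has a parameter $\beta\in[1,\sqrt n]$.

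**Procedure** $\mathsf{Trial}(s,j)$, for an interior cell $s$ and $j\in[H]$

1. Run $\mathsf{Play}_k$ on cells $s-j,\dots,s-1$, recording the scores $\hat\theta_{s-a}$.
2. Run $\mathsf{Draw}_k$ on cell $s$.
3. Follow its thread on cells $s+1,s+2,\dots$, with scores $y_1,y_2,\dots$. Maintain the balance $X_l=\beta\sum_{a\le l}\kappa_a(y_a-\hat\theta_{s-a})$. Stop when $X_l<-1/2$ (*bankruptcy*) or $l=j$.
4. Run $\mathsf{Play}_k$ on any remaining cells up to $s+j$.

When $j=H$, the trial's *weight* $W$ is zero after bankruptcy and $1+X_H$ otherwise.

**Procedure** $\mathsf{Play}_{k+1}$

In each epoch, run a fresh copy of Exp3 [11]. Its rounds are the segments, its rewards are their scores, and it has two arms.

1. The first arm runs $\mathsf{Play}_k$ on every cell.
2. The second arm draws $j\in[H]$ with probability $(2j+1)(\kappa_j-\kappa_{j+1})/(2m+\kappa_1)$, and a uniform residue modulo $2j+1$. It runs $\mathsf{Trial}(s,j)$ at every interior $s$ with that residue, and $\mathsf{Play}_k$ on all unused cells.

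**Procedure** $\mathsf{Draw}_{k+1}$

1. With probability $1/2$, run $\mathsf{Draw}_k$ on a uniform cell and follow its thread to the end of the block.
2. Otherwise, start at a uniform epoch. In each epoch from there on, pick a uniform cell $s$. If $s$ is interior, run $\mathsf{Trial}(s,H)$ and accept its thread with probability $W/J$. Follow the first accepted thread to the end of the block. If none is accepted, restart in the last slot.

Unspecified actions are arbitrary.

**Algorithm 1:** `Mirror-Test-Scheduling`, with parameter $w\ge1$

1. Set $k=0$ and let $\mathsf{Play}_0$ serve any fixed set.
2. For each phase $(\beta,j)$ in the list given in Appendix D:
   - Replace $\mathsf{Draw}_k$ by the procedure that restarts in a uniform slot and follows that thread.
   - Build $j$ further levels with parameter $\beta$, and increase $k$ by $j$.
3. Run $\mathsf{Play}_k$ on successive level-$k$ blocks.

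If many threads pass the test, they outperform $\mathsf{Play}_k$, and $\mathsf{Play}_{k+1}$ collects the gain. If few pass, correct threads become more common. The mirrored comparison accumulates signal over $m$ time scales. Its noise is a Hilbert transform, whose norm does not grow with $m$.

We track both kinds of progress with the potential
$$\Phi(\Delta,q,\theta)=\chi(\Delta)^2q^{-\gamma}(1+\theta)^{-1/8},\qquad \chi(x)=(e^{mx}-1)_+.$$
Below, $c_1$ is a small absolute constant, $0<\gamma\le c_1\beta^{-2}$, $\sigma>0$, and
$$\rho=\min\{\gamma\ln(1+\beta m\sigma),\ c_1\beta^{-2}\}.$$

**Lemma 2.** *Consider a level-$(k+1)$ block with values $\theta',q'$, whose cells have values $r_s,\theta_s,q_s$. Let $\Delta_s\le r_s-\theta_s-\sigma$, and put $\Delta'=\operatorname{avg}_s(\Delta_s+\theta_s)-\theta'-\eta$. Then*
$$\Phi(\Delta',q',\theta')\le e^{2\eta-c\rho}\operatorname{avg}_s\Phi(\Delta_s,q_s,\theta_s).$$

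Define $\mathcal E_k(\sigma)=\operatorname{avg}_u(r(u)-\theta_k(u)-\sigma)_+$ and $B=\operatorname{avg}_t(\Lambda_t-w)_+$. Both averages range over the part of the horizon covered by complete top-level blocks.

**Lemma 3.** *For a phase from level $k$ to level $k+j$ with $j\le n$, and any $\bar\sigma,v>0$,*
$$\mathcal E_{k+j}(\sigma)\le\mathcal E_k(\bar\sigma)+\frac{\bar\sigma B}{v}+j\eta+\frac{C\chi(\bar\sigma)}m\,e^{\gamma(w+v)-c\rho j}.$$

**Theorem 4.** *For $1\le w\le cn$ and all rates and delays, Algorithm 1 satisfies*
$$\mathfrak R_T\le CM\Big(T\epsilon(w)+\frac1n\sum_{t=1}^T(\Lambda_t-w)_+\Big),$$
*where $\epsilon(w)=\sqrt w/n$ if $w\le cn/\ln^2n$, and $\epsilon(w)=n^{-1/8}$ otherwise.*

## VI. Lower Bounds and the Minimax Regret

We prove the lower bounds in a *message game*. Slot $t$ has a payoff table $h_t:[S]\to\{0,1\}$ and a message table $u_t$ with values in a finite set. The tables are random and drawn in advance. A player choosing $a$ earns $h_t(a)$. At the end of slot $t+d_t$, it learns the whole table $h_t$ and the single message $u_t(a)$.

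The *reference* is a fixed $S$-state automaton driven by its own messages. Its initial state is drawn together with the tables.

**Lemma 5.** *Suppose every player's expected payoff is at least $\Gamma$ below that of the reference. Then for every $M$ and $K\ge MS$, some class of at most $S$ schedulers with $S$ states forces regret $M(\Gamma-1)/2$ under the same delays.*

The first construction keeps a secret in the pending reports. Errors in recovering it spread faster than guesses can repair them.

**Theorem 6.** *Let $S\ge144^2$, $K\ge MS$ and $P=\lceil16n/\ln S\rceil$. Let $T'\le T$ be a positive multiple of $9P$. Regret $cMT'$ can be forced with delays at most $18P$ in the first $T'$ slots and zero afterwards.*

The second construction runs $\Theta(d)$ independent copies of a delay-free game through the pending reports, and pays for their majority vote. We call one copy a *lane*.

A lane has $2^\ell$ rounds and $Q$ hidden states, some of which are *null*. Each round has a successor map on the states and a bit for each state. All null states have the same bit. The player is offered a null state in round 1, and afterwards the successor of its previous state. It either *obeys* and takes the offered state, or *deviates* to a uniformly random other state. It observes only the bit of the state it takes.

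**Lemma 7.** *Let $n\le\ell\le2n$ and $n^{10}\le Q\le T$. There is a random lane, with a reference path that follows the successor maps, such that in every round:*

1. *the null bit has mean $1/2$;*
2. *the reference bit has mean at least $1/2+c\sqrt{\ln Q}/n$;*
3. *every player occupies a non-null state with probability at most $n^{-3}$.*

**Theorem 8.** *If $S\ge n^{21}$, $K\ge MS$ and $(d+1)\ln S\le n$, then $\mathfrak R^{\max}(d)\ge cMT\sqrt{(d+1)\ln S}/n$.*

Combining these bounds gives our main result.

**Theorem 9.** *Let $M\ge1$, $S\ge144^2$ and $K\ge MS$.*

*(a) For every $D\ge T$,*
$$\mathfrak R^{\rm tot}(D)=\Theta\Big(M\min\Big\{T,\ \frac{D\ln S}{\ln T}\Big\}\Big).$$

*(b) If $(d+1)\ln S\le c\ln T$, then $\mathfrak R^{\max}(d)=O(MT/\ln^{1/8}T)$. If $(d+1)\ln S\ge C\ln T$, then $\mathfrak R^{\max}(d)=\Theta(MT)$.*

*(c) If $S\ge\ln^{21}T$ and $(d+1)\ln S\le c\ln T/(\ln\ln T)^2$, then*
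$$\mathfrak R^{\max}(d)=\Theta\Big(\frac{MT\sqrt{(d+1)\ln S}}{\ln T}\Big).$$

**Remark.** The upper bounds hold for every $K$. Those in (a) and (b) need no knowledge of the delays, and that in (c) needs only $d$. The lower bounds hold even if the delays are announced in advance. In the range of (c), burstiness has a price: an average delay $d\ge1$ can cost a factor $\Theta(\sqrt{d\ln S})$ more than delays bounded by $d$.

## VII. Conclusion

We determined the cost of feedback delay when the benchmark is a class of closed-loop schedulers. It is linear in the total delay, and logarithmic delays already rule out sublinear regret.

The results are asymptotic, and we have not optimized constants. Our hard instances use unequal delays and, as in [6], finely quantized rates. We do not settle the rate in Theorem 9(c) for constant $S$ or very near the threshold, nor the rates for equal delays or binary feedback.

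## References

[1] J. Huang and L. Huang, "Robust wireless scheduling under arbitrary channel dynamics and feedback delay," in *International Teletraffic Congress*, 2021.

[2] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[3] J. Zimmert and Y. Seldin, "An optimal algorithm for adversarial bandits with arbitrary delays," in *AISTATS*, 2020.

[4] D. van der Hoeven, L. Zierahn, T. Lancewicki, A. Rosenberg, and N. Cesa-Bianchi, "A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs," in *COLT*, 2023.

[5] A. Ryabchenko, I. Attias, and D. M. Roy, "A reduction from delayed to immediate feedback for online convex optimization with improved guarantees," arXiv:2602.02634, 2026.

[6] U. Feige, T. Koren, and M. Tennenholtz, "Chasing ghosts: Competing with stateful policies," in *FOCS*, 2014, arXiv:1407.7635.

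[7] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *STOC*, 2014.

[8] S. Petermichl, "Dyadic shifts and a logarithmic estimate for Hankel operators with matrix symbol," *C. R. Acad. Sci. Paris*, vol. 330, 2000.

[9] A. C. Yao, "How to generate and exchange secrets," in *FOCS*, 1986.

[10] A. L. Toom, "Stable and attractive trajectories in multicomponent systems," in *Multicomponent Random Systems*, 1980.

[11] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[12] R. Hunt, B. Muckenhoupt, and R. Wheeden, "Weighted norm inequalities for the conjugate function and Hilbert transform," *Trans. Amer. Math. Soc.*, vol. 176, 1973.

## Appendix: Technical Proofs

Symbols introduced within a subsection are local to it. We use three standard facts.

**Lemma 10.**

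1. *Exp3 with two arms, $N$ rounds and oblivious rewards in $[0,1]$ has expected regret $O(\sqrt N)$* [11].
2. *For $x\in\ell^2(\mathbb Z)$, we have $\sum_s\sup_l\big|\sum_{a=1}^l(x_{s+a}-x_{s-a})/a\big|^2\le C\sum_sx_s^2$* [12].
3. *Let $x\ge0$ be finitely supported and $y>0$. At most $\sum_sx_s/y$ indices $s$ satisfy $\sum_{a=1}^lx_{s+a}>ly$ for some $l\ge1$.*

For the third fact, take the leftmost such $s$, cover $s,\dots,s+l-1$, and repeat.

### A. Proof of Lemma 1

A restart guesses one scheduler and at most $1+\mathfrak d_t$ states. Suppose all these guesses agree with $\pi^*$. By induction on time, the thread serves the same users as $\pi^*$. Every transition that is not guessed then uses the same state and reports as $\pi^*$ does. □

### B. Proof of Lemma 2

Let $\mathsf E$ denote expectation over a uniform cell $s$ and the randomness of $\mathsf{Trial}(s,H)$. Put $\bar\theta=\mathsf E\theta_s$, $\bar\Delta=\mathsf E\Delta_s$ and $V=\mathsf E(\theta_s-\bar\theta)^2$. Let $\tau$ be the number of cells for which the thread is followed, and define
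$$\Gamma_s=\mathbb E\sum_{a\le\tau}\kappa_a(y_a-\theta_{s+a}),\qquad N_l=\beta\sum_{a\le l}\kappa_a(\theta_{s+a}-\hat\theta_{s-a}),\qquad N^*=\max_{l\le H}|N_l|.$$
Non-interior cells form a fraction at most $\eta$ of all cells. On them, set these quantities and $W$ to zero.

*Step 1: the noise.* Apply Lemma 10(2) to $\theta_s-\bar\theta$, extended by zero outside the block. Since $a\kappa_a$ increases and is at most 1, Abel summation allows the weights $\kappa_a$ in place of $1/a$. The errors $\hat\theta_{s-a}-\theta_{s-a}$ are independent and centered, so by Doob's inequality they contribute $O(\beta^2/J)$. Thus
$$\mathsf E(N^*)^2\le C(\beta^2V+\eta).\tag{1}$$
The sum of $\theta_{s+a}-\theta_{s-a}$ over the interior cells of a segment has absolute value at most $2a$. Hence the mean of $N_H$ over any epoch has absolute value at most $2\beta H/J^3\le\eta$.

*Step 2: the score.* A trial of length $j$ is distributed as a truncation of a full trial. Its expected total score exceeds that of $\mathsf{Play}_k$ on the same cells by at least
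$$-1+\mathbb E\sum_{a\le\min\{j,\tau\}}(y_a-\theta_{s+a}).$$
The second arm runs $\mathsf{Trial}(s,j)$ at a given interior $s$ with probability $(\kappa_j-\kappa_{j+1})/(2m+\kappa_1)$. Summing over $j$, cell $s$ contributes an advantage of at least $(\Gamma_s-\kappa_1)/(2m+\kappa_1)$.

For epoch $i$, let $\delta_i=(\operatorname{avg}_{s\in i}\Gamma_s)_+/(2m+\kappa_1)$, and let $\delta=\operatorname{avg}_i\delta_i$. Lemma 10(1) gives
$$\theta'\ge\bar\theta+\delta-\eta,\qquad\text{and so}\qquad\Delta'\le\bar\Delta-\delta.\tag{2}$$
Write $\xi=\beta m\delta+\beta^2V+\eta$.

*Step 3: the chance of a correct thread.* At bankruptcy, $X_\tau\ge-3/4$. Let $b$ be the indicator of bankruptcy. Then $W\le1+X_\tau-b/4$ and $N_\tau\le N_H+2N^*b$. Since $2N^*-1/4\le4(N^*)^2$, we obtain
$$\mathbb EW\le1+\beta\Gamma_s+\mathbb EN_H+4\mathbb E(N^*)^2.$$
Let $\bar W_i$ be the mean weight in epoch $i$, and let $e_i=(\bar W_i-1)_+$. By Step 1, $\operatorname{avg}_ie_i\le C\xi$.

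Let $W^*$ be the weight that a correct thread would receive. The thread drawn is independent of the recorded scores $\hat\theta$. Summing over the starting epoch therefore gives
$$q'\ge\mathsf E[q_sY],\qquad Y=\frac{1+\omega_iW^*}2\ge\frac12,\qquad\omega_i=\frac1J\sum_{l=0}^{i-1}\prod_{h=1}^l\Big(1-\frac{\bar W_{i-h}}J\Big),\tag{3}$$
where $i$ is the epoch of $s$. The bound $1-\bar W_i/J\ge(1-1/J)(1-2e_i/J)$ yields
$$\omega_i\ge1-(1-1/J)^i-\frac2J\sum_{h=1}^{i-1}(1-1/J)^he_{i-h}.$$
Consequently $\Omega:=(1-\omega_i)_+$ satisfies $\mathsf E\Omega\le C\xi$.

*Step 4: Hölder's inequality.* We may assume $\Delta'>0$, so that $\bar\Delta>0$. Abbreviate the potentials by $\Phi'$ and $\Phi_s$. For weights $\varphi_s\ge0$,
$$\varphi_s\chi(\Delta_s)=\Phi_s^{1/2}\,(q_sY)^{\gamma/2}\,Y^{-\gamma/2}\,(1+\theta_s)^{1/16}\,\varphi_s.$$
Apply Hölder's inequality with exponents $2,2/\gamma,8,8,8$, whose reciprocals sum to at most 1. Strong concavity gives $\mathsf E\sqrt{1+\theta_s}\le e^{-cV}\sqrt{1+\bar\theta}$. With (2) and (3), this yields
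$$\Phi'\le\mathsf E\Phi_s\cdot\Big(\frac{\chi(\Delta')}{\mathsf E\varphi_s\chi(\Delta_s)}\Big)^2\big(\mathsf EY^{-4\gamma}\cdot\mathsf E\varphi_s^8\big)^{1/4}e^{\eta-cV}.\tag{4}$$
Let $U_s=(\bar\Delta-\Delta_s)_+$. We distinguish two cases using a small absolute constant $\epsilon_0$, which is fixed before $c_1$.

*Step 5: the case $\mathsf EU_s>\epsilon_0\bar\Delta$.* Let $A=\{\Delta_s>\bar\Delta\}$ and $\varphi=1+\lambda(\mathbb 1_A-\mathsf E\mathbb 1_A)$, with $0<\lambda<1$. Then
$$\mathsf E\varphi=1,\qquad\mathsf E\varphi^8\le1+C\lambda^2,\qquad\mathsf E\varphi_s\Delta_s\ge(1+\lambda\epsilon_0)\bar\Delta.$$
Since $\chi$ is convex and $\chi(0)=0$, we have $\mathsf E\varphi_s\chi(\Delta_s)\ge(1+\lambda\epsilon_0)\chi(\Delta')$. Take $\lambda=c\epsilon_0$ and use $Y\ge1/2$. Then (4) gives $\Phi'\le e^{\eta+\gamma-c\epsilon_0^2}\mathsf E\Phi_s$. This suffices because $\gamma,\rho\le c_1$.

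*Step 6: the case $\mathsf EU_s\le\epsilon_0\bar\Delta$.* Put
$$g=\bar\Delta+\sigma,\qquad z=\beta mg,\qquad\rho_z=\min\{\gamma\ln(1+z),c_1\beta^{-2}\}\ge\rho.$$
The balance of a correct thread satisfies $X_l\ge N_l+\beta\sum_{a\le l}\kappa_a(g-U_{s+a})$.

Call an interior cell *regular* if $\sum_{a\le l}U_{s+a}\le lg/2$ for all $l\le H$, and let $R$ be the indicator of this event. By Lemma 10(3), the irregular interior cells form a fraction at most $2\epsilon_0$. Set $L=\beta\sum_a\kappa_aU_{s+a}$ on those cells and $L=0$ elsewhere. Then $\mathsf EL\le\epsilon_0z$, so
$$\mathsf E\min\{1,L\}\le2\epsilon_0\min\{1,z\}.$$
By Abel summation, every interior cell has $X_l\ge N_l-L$ for all $l$, and $X_H\ge zR/2+N_H-L$.

Let $G$ be the event that $s$ is interior and $N^*,L,\Omega\le1/4$. Put
$$\Xi=(N^*)^2+\min\{1,L\}+\Omega+\mathbb 1[s\text{ is not interior}].$$
On $G$ a correct thread does not go bankrupt, so
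$$Y\ge(1-\Omega)\Big(1+\frac{N_H-L}2\Big)\Big(1+\frac{zR}5\Big).$$
Raising this to the power $-4\gamma$ and expanding the first two factors gives
$$Y^{-4\gamma}\le1-2\gamma N_H+C\gamma\Xi-c\rho_zR\,\mathbb 1_G.\tag{5}$$
Inequality (5) also holds outside $G$, where $\Xi\ge1/16$ and $Y^{-4\gamma}\le1+4\gamma$.

By (1), Step 3 and Markov's inequality, $\mathsf E[R\mathbb 1_G]\ge1-2\epsilon_0-C\xi$. Also $\gamma\min\{1,z\}\le2\rho_z$. For small $\epsilon_0$, averaging (5) therefore gives
$$\mathsf EY^{-4\gamma}\le1+C(\gamma+\rho_z)\xi-c\rho_z\le1+Cc_1(m\delta+V+\eta)-c\rho.$$

Now take $\varphi=1$ in (4). By Jensen's inequality and (2), $\mathsf E\chi(\Delta_s)\ge e^{m\delta}\chi(\Delta')$. Hence
$$\Phi'\le\exp\big(-2m\delta-cV+\eta+Cc_1(m\delta+V+\eta)-c\rho\big)\,\mathsf E\Phi_s.$$
Choosing $c_1$ small completes the proof. □

### C. Proof of Lemma 3

Call a level-$k$ block *congested* if its average of $(\Lambda_t-w)_+$ exceeds $v$. At most a fraction $B/v$ of the blocks are congested. On the others, Lemma 1 and Jensen's inequality give $q_k\ge e^{-w-v}$.

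Let $f=\min\{r,\theta_k\}$ on congested blocks and $f=\min\{r,\theta_k+\bar\sigma\}$ on the others. Extend $f$ to higher levels by averaging. Then $f\le r$ and
$$\operatorname{avg}(r-f)\le\mathcal E_k(\bar\sigma)+\bar\sigma B/v.$$

At level $l$, put $\Delta=f-\theta_l-\sigma-(l-k)\eta$. The initial potential is zero on congested blocks and at most $\chi(\bar\sigma)^2e^{\gamma(w+v)}$ elsewhere. Apply Lemma 2 at each of the $j$ levels. Since $q\le1$, we have $m^2\Delta_+^2\le2\Phi$. By the Cauchy–Schwarz inequality, at level $k+j$,
$$\operatorname{avg}\Delta_+\le Cm^{-1}\chi(\bar\sigma)e^{\gamma(w+v)-c\rho j}.$$
The claim follows from $(r-\theta_{k+j}-\sigma)_+\le(r-f)+j\eta+\Delta_+$. □

### D. Proof of Theorem 4

*The first phase.* Use $\beta=n^{1/4}$ and $j=\lceil c_2n/m\rceil$, where $c_2$ is a small constant. Apply Lemma 3 with $\gamma=n^{-3/4}$, $\bar\sigma=1$ and $\sigma=n^{-1/8}$. Then $\rho\ge\gamma\ln n/8$, so the term $c\rho j$ in that lemma is at least $3c_3\gamma n$ for some constant $c_3>0$. Take $v=c_3n$ and assume $w\le c_3n$. Since $\mathcal E_0(1)=0$,
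$$\mathcal E_j(n^{-1/8})\le C(B+1)/n.\tag{6}$$
Let $C_1$ be a large constant. If $w>n/(C_1m^2)$, there are no further phases.

*The later phases.* Otherwise, put
$$\epsilon=C_1\sqrt w/n,\qquad x_i=\exp((4/3)^i),\qquad\sigma_i=\min\{x_i\epsilon,n^{-1/8}\}.$$
Let $I$ be the first index with $\sigma_I=n^{-1/8}$. For $i=I-1,\dots,0$, use a phase with
$$v=\min\Big\{wx_i^{3/2},\frac n{C_1m^2}\Big\},\quad\beta=\sqrt v,\quad\gamma=\frac{c_1}v,\quad\bar\sigma=\sigma_{i+1},\quad\sigma=\sigma_i.$$
Its length is $j_i=\lceil C\ln x_i/\rho\rceil$, with $C$ chosen so that $e^{-c\rho j_i}\le x_i^{-2}$ in Lemma 3. We have
$$\frac1\rho\le C\Big(v+\frac{\sqrt v}{m\sigma_i}\Big)\le\frac{Cn}{C_1m}\Big(\frac1m+x_i^{-1/4}\Big),\qquad\sum_{i<I}\ln x_i\le Cm.$$
Thus $\sum_ij_i\le Cn/(C_1m)$, where $C$ does not depend on $C_1$. For small $c_2$ and large $C_1$, a top-level block has at most $2T^{3/4}$ slots.

In phase $i$ we have $\gamma(w+v)\le2$ and $\chi(\bar\sigma)/m\le2x_i^{4/3}\epsilon$. The last terms in Lemma 3 therefore sum to $O(\epsilon)$. Moreover,
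$$\bar\sigma/v\le\epsilon x_i^{-1/6}/w+C_1m^2n^{-9/8},$$
and these bounds sum to $O(1/n)$ because $I=O(\ln\ln n)$. Together with (6), this shows that the top level satisfies $\operatorname{avg}(r-\theta)\le C(\epsilon(w)+B/n)$ in both cases.

*From scores to rewards.* We may assume $\sum_t(\Lambda_t-w)_+\le nT$, since the theorem is otherwise trivial. Then $\sum_t\mathfrak d_t=O(nT)$.

A slot whose report misses its level-0 block either lies among the last $T^{1/4}+1$ slots of that block, or contributes at least $T^{1/4}$ to $\sum_t\mathfrak d_t$. There are thus $O(nT^{3/4})$ such slots. These slots and the incomplete top-level block cost $O(MnT^{3/4})=O(MT/n)$. □

### E. Proof of Lemma 5

Identify the message alphabet with $\mathbb Z_R$, and assign each action $a$ its own group of $M$ users. Independently for each $t$ and $a$, split $u_t(a)$ into $M$ random shares in $\{0,\dots,R-1\}$, uniform subject to having sum $u_t(a)$ modulo $R$. A user in group $a$ with share $j$ has rate
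$$h_t(a)/2+j/(2RT).$$
All other users have rate zero. Serving a whole group reveals its message, so the reference automaton becomes an $S$-state scheduler. Let $\Pi$ contain its copies with all possible initial states.

Given a scheduling algorithm, define a player that picks a uniformly random served user and plays that user's group. For an unassigned user it plays any action. If the algorithm serves a whole group, the player learns that group's message and can generate the shares. Otherwise, all shares seen by the algorithm are independent and uniform, and the player can again generate them.

The player thus simulates the algorithm exactly. The algorithm's expected reward is at most $M/2$ times the player's expected payoff, plus $M/2$ for the shares. Some realization of the rates then gives the claimed regret. □

### F. Proof of Theorem 6

*Wiring.* Choose permutations $p_1,\dots,p_9$ of $[P]$, and call $p_1(i),\dots,p_9(i)$ the *parents* of $i$. We require that for every set $A$ with $|A|\le P/2$, at most $P/4$ indices have all their parents in $A$. Random permutations fail this with probability at most $4^P2^{-9P/4}<1$, so a valid choice exists.

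Divide the first $T'$ slots into passes. Each pass has $P$ nodes, and each node has nine consecutive slots. Every node has a key in $\mathbb Z_S$, and in its slots only that action has payoff 1. All message entries are independent and uniform in $\mathbb Z_S$.

The report from slot $e$ of node $p_e(i)$ arrives just before node $i$ of the next pass begins. All delays are thus at most $18P$.

In the first pass, all keys equal one uniform secret. Each later key is the sum of the nine messages sent to that node when its parents' keys are played. The reference starts with the secret, plays its state, and replaces its state by the sum of the arriving messages whenever any arrive. It earns $T'$. Payoffs after slot $T'$ are zero.

*Analysis.* Call a node *hit* if the player uses its key at least once. No report from a pass is available during that pass. By Markov's inequality, more than half of the first pass is hit with probability at most $18/S$.

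Suppose at most half of the nodes in some pass are hit. Condition on the player's randomness and on all keys and queried messages through that pass. This determines the player's actions in the next pass.

At least $3P/4$ nodes of the next pass have a parent that was not hit. The key of each such node contains its own unqueried message entry, so these keys are independent and uniform. More than $P/4$ of them are hit with probability at most
$$2^P(9/S)^{P/4}\le S^{-P/8}\le T^{-2}.$$

Hence, with probability at least $1/2$, at most half of the nodes in every pass are hit. The expected payoff gap is at least $T'/4$, and Lemma 5 applies. □

### G. Proof of Lemma 7

*Step 1: construction.* Put $\kappa=\ell^{-1/2}$ and $h=\ell^{-2}$. In this proof, $[v]$ denotes a nearest point of $h\mathbb Z$ to $v$. Let $G=[c_0\sqrt{\ln Q/\ell}]$, where $c_0$ is a small constant. The constants $C$ below do not depend on $c_0$. For large $T$ we have $G\ge\kappa$, so each of $1/\ell$, $\kappa G$ and $h/\kappa$ is at most $G^2$.

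Let $f(v)=1/(\pi\cosh v)$ and $\psi=-(\ln f)'=\tanh$. Let $\phi_s$ be the flow of the planar vector field $(\psi(\xi_R),-\psi(\xi_L))$. It preserves both area and $f(\xi_L)f(\xi_R)$, and hence preserves the law $f\otimes f$.

The rounds are the leaves of a binary tree of height $\ell$. Each internal node has independent noise $\xi=(\xi_L,\xi_R)\sim f\otimes f$. The root has value 0. A node with value $F$ gives its children $L,R$ the values $F_L=F+[\xi_L]$ and $F_R=F+[\xi_R]$.

A *type* is a point $x=(g,b)\in(h\mathbb Z)^2$. With $\zeta=\phi_{\kappa b}(\xi)$, a node pushes $x$ down to the types $x_L=(g_L,b_L)$ and $x_R=(g_R,b_R)$, where
$$\begin{aligned}g_L&=g+[\zeta_L]-[\xi_L],&b_L&=b-[\kappa g_L\psi(\xi_R)],\\ g_R&=g+[\zeta_R]-[\xi_R],&b_R&=b+[\kappa g_R\psi(\xi_L)].\end{aligned}$$
Each map is a composition of two shears, so it is a bijection of the lattice. Each fixes 0.

For $|x|\le2$, we have $x_L=x+\kappa\psi(\xi_R)(b,-g)+O(\kappa^2|x|+h)$, and similarly for $x_R$. The first-order term is perpendicular to $x$. So on the unit disc, each map and its inverse change the norm by $O(\kappa^2|x|+h)$.

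We can therefore fix centered lattice discs $\mathcal X_\ell\subseteq\dots\subseteq\mathcal X_0\subseteq\mathcal X$ with these properties:

- $\mathcal X_\ell$ has radius $G$, and $\mathcal X$ has radius $CG\le1$. In particular, $|\mathcal X|\le9\ell^4$.
- Both maps always send $\mathcal X_k$ into $\mathcal X_{k-1}$.
- Pulling a type in $\mathcal X_0$ back from a leaf to any ancestor gives a type in $\mathcal X$.

The lane has one state for each nonzero type in $\mathcal X_0$. All other states are null and have type 0. At a leaf with value $F$, type $(g,b)$ has bit $\mathbb 1[U\le\mu(F+g)]$. Here $U$ is a fresh uniform variable on $[0,1]$ and $\mu(v)=1/(1+e^{-\kappa v})$.

To find a successor, pull the current type back to the lowest common ancestor of this leaf and the next, of height $k$. If the result lies in $\mathcal X_k\setminus\{0\}$, push it down to the next leaf. Otherwise, the successor is a fixed null state.

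The reference path consists of the images of the root type $(G,0)$. Along any root-to-leaf path, its value $F+g$ has increments $[\zeta_L]$ or $[\zeta_R]$. At a leaf it therefore has the law of $F+G$. By symmetry, $\mathbb E\mu(F)=1/2$. Since $\mathbb EF^2=O(\ell)$, Chebyshev's inequality gives $\mathbb E\mu(F+G)\ge1/2+c\kappa G$. This proves claims 1 and 2.

*Step 2: likelihoods.* Fix the player's decisions and observed bits through round $j$. The decisions depend only on earlier bits and private randomness, so we may treat them as fixed when computing the posterior.

Consider a node $u$ of height $k$ with value $F$, and suppose that the type offered in its first round is the image of $x\in\mathcal X_k$. Let $Z_u(F,x,z)$ be the probability that the recorded bits in $u$ occur and that the type in its last recorded round pulls back to $z$. For a node lying wholly after $j$, put $Z_u=\mathbb 1[x=z]$ for all types. Then
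$$Z_u(F,x,z)=\sum_{y\in\mathcal X}\mathbb E_\xi\big[Z_L(F_L,x_L,y_L)\,Z_R(F_R,\bar y_R,z_R)\big].\tag{7}$$
Here $\bar y=y$ if $y\in\mathcal X_k$ or $R$ lies wholly after $j$, and $\bar y=0$ otherwise.

Define
$$W_u(F)=Z_u(F,0,0),\qquad\bar W_u(F)=\mathbb E_\xi[W_L(F_L)W_R(F_R)].$$
Call $u$ *quiet* if the player does not deviate in any of its recorded rounds. Since $\zeta$ and $\xi$ have the same law, induction in (7) shows that a quiet node satisfies
$$Z_u(F,x,z)=\mathbb 1[x=z]\,W_u(F+g(x)).\tag{8}$$

Put $\lambda(x)=b(x)/(2\kappa)$ and $\langle x,z\rangle=[(g(x)+g(z))/2]$. For a large absolute constant $C_2$, let
$$A_k=e^{C_2G^2(\ell+k)},\qquad\alpha_k(x,z)=A_k^{\mathbb 1[x\ne0]}(A_k/Q)^{\mathbb 1[z\ne0]}.$$
All types that occur satisfy $|\lambda|\le CG^2\ell$. So for small $c_0$, both $A_k$ and $e^{|\lambda|}$ are at most $Q^{1/100}$.

We prove by induction on height that every non-quiet node satisfies
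$$Z_u(F,x,z)\le\alpha_k(x,z)\,e^{\lambda(z)-\lambda(x)}\,W_u(F+\langle x,z\rangle),\tag{9}$$
and that every internal node satisfies
$$\bar W_u\le W_u\le e^{1/\ell}\bar W_u.\tag{10}$$
Since $\ln f$ is 1-Lipschitz, $\ln\bar W_u$ is 2-Lipschitz on $h\mathbb Z$. Thus (10) implies
$$W_u(F')\le e^{2|F-F'|+1/\ell}W_u(F).\tag{11}$$

At a leaf, (11) follows from the form of $\mu$. A deviation reaches any given nonzero type with probability at most $2/Q$, and type 0 with probability at least $1/2$. This gives (9) at the leaves.

*Step 3: a change of variables.* Assume (11) for the children of $u$. We claim that for $x,y,z\in\mathcal X$,
$$\begin{aligned}&\mathbb E_\xi\Big[e^{\lambda(y_L)-\lambda(x_L)+\lambda(z_R)-\lambda(y_R)}\,W_L(F_L+\langle x_L,y_L\rangle)\,W_R(F_R+\langle y_R,z_R\rangle)\Big]\\&\qquad\le e^{CG^2}e^{\lambda(z)-\lambda(x)}\,\bar W_u(F+\langle x,z\rangle).\end{aligned}\tag{12}$$
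Indeed, the definitions give
$$\lambda(x_L)=\lambda(x)-\tfrac12g(x)\psi(\xi_R)+O(G^2),\qquad\lambda(x_R)=\lambda(x)+\tfrac12g(x)\psi(\xi_L)+O(G^2).$$
Let $s_L=\langle x,y\rangle-\langle x,z\rangle$ and $s_R=\langle y,z\rangle-\langle x,z\rangle$. These are lattice points of size $O(G)$. The exponent on the left of (12) equals
$$\lambda(z)-\lambda(x)-s_L\psi(\xi_L)-s_R\psi(\xi_R)+O(G^2).$$
By (11), replacing $\langle x_L,y_L\rangle$ by $\langle x,y\rangle$ and $\langle y_R,z_R\rangle$ by $\langle y,z\rangle$ costs a factor $e^{O(G^2)}$. Finally, $f(v)e^{-s\psi(v)}=f(v+s)e^{O(s^2)}$. Translating $\xi$ by $(s_L,s_R)$ proves (12).

*Step 4: the induction.* A quiet node has $W_u=\bar W_u$. Let $u$ be non-quiet, and single out one term of (7):

- $y=x$ if $L$ is quiet;
- $y=z$ if $R$ is quiet;
- $y=0$ if neither is quiet.

By (8), (9) and (12), this term is at most $e^{CG^2}\Psi$, where
$$\Psi=\alpha_{k-1}(x,z)\,e^{\lambda(z)-\lambda(x)}\,\bar W_u(F+\langle x,z\rangle).$$
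When $x=z=0$, it equals $\bar W_u(F)$ exactly.

In every other nonzero term, $L$ is non-quiet and $y\ne0$. If $R$ is quiet, such a term also requires $z=0$. Each of these terms therefore carries an extra factor $1/Q$ relative to $\Psi$. By (11), its remaining extra factors are at most $CA_{k-1}^2e^{6\max|\lambda|}\le Q^{0.1}$. These terms sum to at most
$$9\ell^4Q^{-0.9}\Psi\le\Psi/\ell.$$
Taking $x=z=0$ proves (10), and (9) is an identity in this case. If $x\ne0$ or $z\ne0$, the ratio $A_k/A_{k-1}$ absorbs $e^{CG^2}+1/\ell$, which proves (9).

At the root, $F=0$ and $x=0$. If the root is quiet, the player's state is null. Otherwise, (9) and (11) bound the posterior probability of a non-null state by
$$\sum_{z\ne0}\frac{Z_{\rm root}(0,0,z)}{W_{\rm root}(0)}\le9\ell^4Q^{-0.9}\le n^{-3}.$$
Averaging over histories proves claim 3. □

### H. Proof of Theorem 8

Let $Q=\lfloor\sqrt S\rfloor$. Let $P$ be the largest odd integer with $3P-2\le\max\{d,1\}$, so that $P=\Theta(d+1)$ and $P\le n$. Choose the largest $\ell$ with $3P(2^\ell+1)\le T$. Take $P$ independent lanes from Lemma 7.

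*The automaton.* It has a lane register and a counter register, each with values in $[Q]$, and it plays the pair. A message overwrites specified registers. For each lane and round, the lane's states are encoded by an independent uniform permutation of $[Q]$. For each slot that reads the counter, the counter values $0,\dots,Q-1$ are encoded in the same way. Values above $P$ are *dead* and stay unchanged when updated.

*The frames.* Frame $j\in[2^\ell]$ has $3P$ slots.

1. Slot $2i-1$, for $i\in[P]$, has zero delay. It decodes the action into a state of lane $i$ in round $j$ and a counter value, which is taken as 0 if $i=1$. Its message writes the code of the successor state and the code of the counter increased by the current state's bit.
2. Slot $2i$ returns the lane register unchanged, with delay $3P-2$. This restores the register just before lane $i$ is next updated. If $P=1$, use zero delay instead.
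3. The last $P$ slots have zero delay. Each pays 1 exactly when the decoded counter lies in $(P/2,P]$, and passes the re-encoded counter to the next such slot.

All other payoffs are zero.

An initial frame loads the lanes. The reference starts with a uniform secret in its lane register. Slot $2i$ has the delay in item 2. It returns the code of lane $i$'s initial reference state if the secret is played, and the code of a null state otherwise. The other slots of this frame write nothing.

*The reference's payoff.* In each paying slot, the reference receives the majority of $P$ independent bits. Each has mean at least $1/2+\varepsilon$, where $\varepsilon=c\sqrt{\ln Q}/n$. For bits of common mean $p$, the derivative of the majority probability is
$$P\binom{P-1}{(P-1)/2}\big(p(1-p)\big)^{(P-1)/2}.$$
Since $\varepsilon^2P=O(1/n)$, this is at least $c\sqrt P$ on $[1/2,1/2+\varepsilon]$. The expected payoff is therefore at least $1/2+c\varepsilon\sqrt P$.

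*The player's payoff.* Modify the initial frame so that it always returns null codes. The two games agree until the secret is played in a loading slot. In the modified game, this has probability at most $P/Q$.

In the modified game, every new code that the player receives is fresh and uniform. Using it amounts to obeying. Using any other code amounts to deviating to a uniform other value. Given the bits it visits in lane $i$, the player's whole view can be simulated with independent randomness, including the other lanes, the counters and the payoff tables. So Lemma 7 applies to each lane. In a given frame, all the player's lane states are null except with probability $Pn^{-3}$.

A counter deviation reaches a value that is not dead with probability at most $(P+1)/(Q-1)$. This happens somewhere in a given frame with probability $O(P^2/Q)$.

Outside these events, the player is paid only if the majority of the null bits is 1, which has probability $1/2$. Its expected payoff per paying slot is thus at most $1/2+O(n^{-2})$.

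There are at least $T/9$ paying slots. The payoff gap is therefore at least $cT\sqrt{P\ln Q}/n$, and Lemma 5 completes the proof. □

### I. Proof of Theorem 9

(a) Take $w=2\ln S$ in Theorem 4, so that $\sum_t(\Lambda_t-w)_+\le D\ln S$. Since $D\ge T$, we have $T\epsilon(w)=O(D\ln S/n)$ in both ranges of $w$. If $w>cn$, the trivial bound $MT$ suffices.

For the lower bound, use Theorem 6 with $T'$ the largest multiple of $9P$ not exceeding $\min\{T,D/(18P)\}$. Since $P\le1+16n/\ln S$ and $D\ge T$, we have $T'\ge c\min\{T,D\ln S/n\}$.

(b) Here $\Lambda_t\le(d+2)\ln S$. Theorem 4 with its largest allowed $w$ gives the first claim.

For the second claim, if $S<T^2$ and $C$ is large, then $d\ge18P$, and Theorem 6 applies with $T'\ge T/2$. If $S\ge T^2$, use zero delays, and let one uniformly random action always pay 1 and all others pay 0. A player finds that action with probability at most $1/T$, and Lemma 5 applies.

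(c) Combine Theorem 4, with $w=(d+2)\ln S$, and Theorem 8. □
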